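# Antisymmetrically preconditioned primal-dual algorithms: non-convergent iterates in dimension three

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guo, Maulén and Peypouquet obtained non-ergodic rates for a primal-dual algorithm with an antisymmetric preconditioner, whose weak cluster points are saddle points. We show that the error-free iterates need not converge. We give a single problem, the minimization of a smooth convex function over a compact convex subset of $\mathbb R^3$, on which every parameter sequence admitted by their convergence theorem has an open set of initial points whose iterates cluster at a whole segment. A second, nonsmooth example, which depends on the parameters, diverges in the same way and attains their bound on the gap at every iteration, up to a factor arbitrarily close to one. If their growth conditions hold with equality and their step size bounds hold with a margin, dimension three is minimal: the iterates converge whenever a saddle point exists and both spaces have dimension at most two. With the same margin, a slower growth rule restores weak convergence in Hilbert spaces.

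**Keywords:** Saddle point problem · Primal-dual algorithm · Convergence of iterates · Counterexample

## Introduction

Let $A:\mathcal X\to\mathcal Y$ be a bounded linear operator between real Hilbert spaces. Given proper, closed and convex functions $\Phi$ and $\Gamma$, we are concerned with the problem

$$\min_{x\in\mathcal X}\max_{y\in\mathcal Y}\ \mathcal L(x,y):=\Phi(x)+\langle Ax,y\rangle-\Gamma(y).\tag{1}$$

**Antisymmetric preconditioning.** The methods of Chambolle and Pock [6], Condat [7] and Vũ [15] produce convergent iterates, and their standard $\mathcal O(1/k)$ estimates of the gap concern averages. Building on Luo [11], Apidopoulos, Molinari, Peypouquet and Villa [1] introduced a flow with a time-dependent antisymmetric preconditioner, for which the estimate holds along the trajectory itself. Guo, Maulén and Peypouquet [8] turned this flow into an algorithm with the same property. Both works identify the weak cluster points as solutions, and neither proves convergence in general. For the flow, the question is raised in [1, Section 6].

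**Convergence of the iterates.** The analogy with Nesterov's method suggests a positive answer. There, convergence was first obtained for strictly subcritical parameters, by Chambolle and Dossal [5]. Jang and Ryu [10] and Boţ, Fadili and Nguyen [4] settled the critical case by subtracting the energies attached to two solutions. He and Fang [9] did the same for an accelerated primal-dual method with smooth data, where the gap does not depend on the reference saddle point. If $\Phi$ or $\Gamma$ is nonsmooth, the gap may depend on it, and the cancellation is lost.

On the negative side, Bolte, Combettes and Pauwels [3] constructed non-convergent Frank–Wolfe sequences, and Moon [12] proved non-convergence results for fictitious play. These methods are related to the algorithm of [8], but lack its proximal terms. Morteza [13] built, stage by stage, trajectories of Nesterov's flow with damping below the critical value that cluster at a segment.

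**Our contribution.** We prove that the algorithm of [8] can fail to converge in $\mathbb R^3\times\mathbb R^3$, for every parameter choice under which [8] guarantees a vanishing gap. Its error-free rate is optimal, including the constant. In the examples, two coordinates of each variable approach zero while retaining a fixed amount of the Lyapunov energy, and this energy drives a slow oscillation of a third coordinate. For the critical parameters, under a strict step size bound, we show that no such example exists in $\mathbb R^2\times\mathbb R^2$. All results concern the algorithm, not the flow.

Section 1 contains the statements. The two counterexamples are analyzed in Sections 2 and 3, and the convergence results are proved in Section 4. An elementary computation is left to the Appendix.

## 1. Algorithm and main results

Let $\Phi=f+F$ and $\Gamma=g+G$, where $f,g$ are proper, closed and convex, and $F,G$ are convex with Lipschitz gradients of constants $L_F,L_G$. The set $S$ of saddle points is assumed nonempty. We write $z=(x,y)$, use $x^{(i)}$ for coordinates, and denote the support function of a set $D$ by $\sigma_D$.

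### 1.1 Primal-dual iterations

Without errors, the algorithm of [8] is

$$\begin{cases}\alpha_k(x_{k+1}-x_k)+\beta_kA^*(y_{k+1}-y_k)+A^*y_{k+1}+p_k=0,\\ \delta_k(y_{k+1}-y_k)-\beta_kA(x_{k+1}-x_k)-Ax_{k+1}+q_k=0,\end{cases}\tag{2}$$

with $p_k\in\partial f(x_{k+1})+\nabla F(x_k)$, $q_k\in\partial g(y_{k+1})+\nabla G(y_k)$ and $\alpha_k,\beta_k,\delta_k>0$. Each step is a strongly monotone inclusion and has a unique solution.

**Assumption 1.**

- (a) For some $\theta\in[0,1)$, we have $(1-\theta)\alpha_k\ge\frac{\beta_k+1}{2\beta_k+1}L_F$ and $(1-\theta)\delta_k\ge\frac{\beta_k+1}{2\beta_k+1}L_G$.
- (b) $\frac{\beta_{k+1}}{\alpha_{k+1}}\ge\frac{1+\beta_k}{\alpha_k}$ and $\frac{\beta_{k+1}}{\delta_{k+1}}\ge\frac{1+\beta_k}{\delta_k}$.
- (c) $\sum_k1/\beta_k=\infty$.

Parts (a) and (b) form [8, Assumption 3], where $\theta=0$ is allowed in the error-free case. Part (c) makes the bound of [8] tend to zero. Set

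$$t_0=1,\qquad t_{k+1}=\Big(1+\frac1{\beta_k}\Big)t_k,\qquad s_k=t_{k+1}-t_k,\qquad\mu_k=s_k\alpha_k,\qquad\nu_k=s_k\delta_k.$$

Then (b) says that $(\mu_k)$ and $(\nu_k)$ are nonincreasing, and (c) says that $t_k\to\infty$. Multiplying (2) by $s_k$ gives

$$\begin{cases}\mu_k(x_{k+1}-x_k)+A^*(t_{k+1}y_{k+1}-t_ky_k)+s_kp_k=0,\\ \nu_k(y_{k+1}-y_k)-A(t_{k+1}x_{k+1}-t_kx_k)+s_kq_k=0.\end{cases}\tag{3}$$

For $(x^*,y^*)\in S$, let $\Delta_k=\mathcal L(x_k,y^*)-\mathcal L(x^*,y_k)$. Under Assumption 1, [8, Theorem 5] gives

$$\Delta_k\le\frac{E_0}{t_k},\qquad E_0=\Delta_0+\frac{\mu_0}2\|x_0-x^*\|^2+\frac{\nu_0}2\|y_0-y^*\|^2.\tag{4}$$

### 1.2 Two counterexamples

Let $\Sigma=\{(0,0)\}\times[-1,1]$ and $w(\eta)=\sin\log\log(e/\eta)$. Consider the curves

$$p(\xi)=\Big(-\frac{\xi^4}4,\frac{\xi^3}3,0\Big),\quad 0\le\xi\le1,\qquad\quad q(\eta)=\Big(\eta,\frac{\eta^2}2,w(\eta)\Big),\quad 0<\eta\le1.$$

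Let $C$ and $D$ be their respective closed convex hulls, and define

$$F(x)=\max_{p\in C}\Big\{\langle p,x\rangle-\frac12\|p\|^2\Big\}.$$

This function is convex and its gradient is the projection onto $C$, so $L_F=1$. Minimizing $F$ over $D$ is problem (1) with $A=I$, $g=\sigma_D$ and $f=G=0$. As in [8, Algorithm 4], an iteration costs one gradient and one projection onto $D$.

**Theorem 2.** *For this problem, $S=\Sigma\times\{0\}$. For every choice of parameters satisfying Assumption 1, there is a nonempty open set of initial points for which*

$$z_k=\Big(\big(0,0,\sin(\log\log t_k-\log5)\big),\,0\Big)+o(1).$$

*The set of cluster points of $(z_k)$ is all of $S$, and $\liminf_kt_k\Delta_k>0$ for every reference saddle point.*

When $F=G=0$, part (a) is void and much larger steps are allowed. The next result covers these too.

**Theorem 3.** *Let the parameters satisfy Assumption 1(b)–(c), and let $\varepsilon\in(0,1)$. There are finite sublinear functions $f,g$ on $\mathbb R^3$, a multiple $A$ of a rotation, and an initial point with the following properties when $F=G=0$. We have $S=\Sigma\times\{0\}$, every point of $S$ is a cluster point of $(z_k)$, and*

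$$(1-\varepsilon)\frac{E_0}{t_k}\le\Delta_k\le\frac{E_0}{t_k}$$

*for every $k\ge0$ and every reference saddle point.*

### 1.3 The role of the dimension and of the parameters

For $\lambda>0$, consider the growth rule

$$\frac{\beta_{k+1}}{\alpha_{k+1}}=\frac{\lambda+\beta_k}{\alpha_k},\qquad\frac{\beta_{k+1}}{\delta_{k+1}}=\frac{\lambda+\beta_k}{\delta_k}.\tag{5}$$

It implies Assumption 1(b) exactly when $\lambda\ge1$. The critical value $\lambda=1$ gives equality there, and hence constant $\mu_k$ and $\nu_k$.

**Theorem 4.** *Suppose Assumption 1(a) holds with $\theta>0$, together with (c) and (5) for $\lambda=1$. If $\dim\mathcal X\le2$ and $\dim\mathcal Y\le2$, then $(z_k)$ converges to a saddle point.*

For such parameters, three is therefore the least $n$ for which the iterates can fail to converge on $\mathbb R^n\times\mathbb R^n$. In higher dimension, there is a remedy in the spirit of [2, 5].

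**Theorem 5.** *Suppose Assumption 1(a) holds with $\theta>0$, together with (c) and (5) for some $\lambda\in(0,1)$. Set $T_k=\prod_{i<k}(1+\lambda/\beta_i)$. In arbitrary Hilbert spaces, $(z_k)$ converges weakly to a saddle point and $\Delta_k=o(1/T_k)$.*

**Example 6.** Take $\alpha_k\equiv\alpha>L_F$, $\delta_k\equiv\delta>L_G$ and $\beta_k=\beta_0+\lambda k$. For $0<\lambda<1$, the iterates converge weakly and $\Delta_k=o(1/k)$. For $\lambda\ge1$, which is the range admitted in [8], they may diverge, with $\Delta_k$ of exact order $k^{-1/\lambda}$. If instead $F=G=0$, $\beta_k$ is constant and (b) holds, Theorem 3 gives a linearly decreasing gap along a non-convergent sequence.

We shall use Abel summation in the following form. If $(\mu_j)$ is positive and nonincreasing, then

$$\Big|\sum_{j=N}^{k-1}\mu_j(c_{j+1}-c_j)\Big|\le\mu_N\Big(\max_{N\le j\le k}c_j-\min_{N\le j\le k}c_j\Big).\tag{6}$$

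Auxiliary notation is local to each of the remaining sections.

## 2. Proof of Theorem 2

The set $D$ is the convex hull of the compact set $q((0,1])\cup\Sigma$. We have $F\ge0$, and $F=0$ on $\Sigma$. Every $x\in D\setminus\Sigma$ has $x^{(2)}>0$, and testing with $p(\xi)$ for small $\xi$ gives $F(x)>0$. Thus $S=\Sigma\times\{0\}$, and $\Delta_k\ge F(x_k)$ for every reference point.

The following expansions are proved in the Appendix.

**Lemma 7.** *(i) Let $x^{(1)},x^{(2)}>0$ and $\xi=x^{(2)}/x^{(1)}\le1$. As $\varrho=\xi^2/x^{(1)}\to0$,*

$$\nabla F(x)=p\big(\xi(1+\mathcal O(\varrho))\big),\qquad F(x)=\tfrac1{12}x^{(1)}\xi^4(1+\mathcal O(\varrho)).$$

*(ii) Let $y^{(1)}>0>y^{(2)}$, $\eta=y^{(1)}/|y^{(2)}|$ and $\hat g=y^{(1)}\eta/2$, and suppose $|y^{(3)}|\le\hat g/8$. Set $\rho=y^{(3)}\eta w'(\eta)/(2\hat g)$ and $\ell=\log(1/\eta)$. As $\eta\to0$, every $q\in\partial g(y)$ satisfies*

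$$q^{(1)}=\eta\big(1+\rho+\mathcal O(\ell^{-2})\big),\quad q^{(2)}=\tfrac{\eta^2}2\big(1+2\rho+\mathcal O(\ell^{-2})\big),\quad q^{(3)}=w(\eta)+\mathcal O(\ell^{-2}).$$

Put $M=\max\{\mu_0,\nu_0\}$, $h_k=s_k/t_{k+1}$ and $\ell_k=\log t_k$. Part (a) gives $\alpha_k\ge1/2$. Hence $h_k\le2M/t_{k+1}$ and $\ell_{k+1}-\ell_k=h_k+\mathcal O(h_k^2)$. System (3) reads

$$\begin{aligned}y_{k+1}-y_k&=-h_k\big(y_k+\nabla F(x_k)\big)-\tfrac{\mu_k}{t_{k+1}}(x_{k+1}-x_k),\\ x_{k+1}-x_k&=h_k(q_k-x_k)+\tfrac{\nu_k}{t_{k+1}}(y_{k+1}-y_k).\end{aligned}\tag{7}$$

### 2.1 Self-similar variables

When the signs permit it, define $u_k\in\mathbb R^4$ by the following relation, in which the index $k$ is omitted:

$$\big(x^{(1)},x^{(2)},y^{(1)},-y^{(2)}\big)=\Big(\tfrac54t^{-\frac15}e^{u^{(1)}},\ \tfrac56t^{-\frac25}e^{u^{(2)}},\ \tfrac{20}{81}t^{-\frac45}e^{u^{(3)}},\ \tfrac{20}{81}t^{-\frac35}e^{u^{(4)}}\Big).\tag{8}$$

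Let $\xi$ and $\eta$ be as in Lemma 7, and let $m=(1,2,4,3)$. The ratios

$$R=(R_1,\dots,R_4)=\Big(\frac{\eta}{x^{(1)}},\frac{\eta^2}{2x^{(2)}},\frac{\xi^4}{4y^{(1)}},\frac{\xi^3}{3|y^{(2)}|}\Big)$$

depend only on $u$. Indeed, $R_i(u)=R_i^*e^{(Bu)_i}$, where

$$R^*=\tfrac15(4,3,1,2)=(1,1,1,1)-\tfrac15m,\qquad B=\begin{pmatrix}-1&0&1&-1\\0&-1&2&-2\\-4&4&-1&0\\-3&3&0&-1\end{pmatrix},\qquad Bm=0.$$

Define also

$$U=\frac{tx^{(1)}\xi^4}{12}=\frac5{243}e^{4u^{(2)}-3u^{(1)}},\qquad V=\frac{ty^{(1)}\eta}2=\frac{10}{81}e^{2u^{(3)}-u^{(4)}},\qquad H=U+V.$$

We have $3UR_1=2VR_3$, $4UR_2=VR_4$ and $\nabla H=(-3U,4U,2V,-V)$. Therefore

$$\langle\nabla H,R-R^*\rangle=0,\qquad\langle\nabla H,(R_1,2R_2,0,0)\rangle=2V(R_4-R_3).\tag{9}$$

The Jacobian $J=\operatorname{diag}(R^*)B$ of $R$ at $0$ satisfies $\det(\zeta I-5J)=\zeta(\zeta+5)(\zeta^2+5\zeta+14)$. Its eigenvalues are thus $0$, $-1$ and $(-5\pm i\sqrt{31})/10$.

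Let $\pi$ be the projection onto the range of $J$ along $m$. This range carries an inner product for which $\langle Jv,v\rangle_*\le-\frac12\|v\|_*^2$. Both $R$ and $V/U$ depend only on $\pi u$. We can therefore fix $\epsilon>0$ such that, whenever $\|\pi u\|_*\le\epsilon$ and $0<h\le\epsilon$,

$$\big\|\pi u+h\pi(R(u)-R^*)\big\|_*\le\big(1-\tfrac h4\big)\|\pi u\|_*,\qquad V\ge U,\qquad|R_3-R_4|\le\tfrac14.\tag{10}$$

Write $a_k=x_k^{(3)}$, $b_k=t_ky_k^{(3)}$, $w_k=w(\eta_k)$ and $H_0=32(1+4M)$. We say that $(\mathrm P_k)$ holds if $u_k$ is defined and

$$\|\pi u_k\|_*\le\epsilon,\qquad H_0\le H(u_k)\le4H_0,\qquad|b_k|\le1+4M,\qquad|a_k-w_k|\le4/\ell_k.$$

Since $H(u+cm)=e^{5c}H(u)$, these conditions confine $u_k$ to a compact set. In the rest of this section, the constants in $\mathcal O$ depend only on $M$.

### 2.2 An invariant region

**Lemma 8.** *Suppose $(\mathrm P_k)$ holds and $k$ is large. Evaluate $R$ and $V$ at $u_k$, and set $\rho_k=b_k\eta_kw'(\eta_k)/(2V)=\mathcal O(1/\ell_k)$. Then $u_{k+1}$ is defined, $b_{k+1}-b_k=-\mu_k(a_{k+1}-a_k)$, and*

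$$u_{k+1}-u_k=h_k\big[R-R^*+\rho_k(R_1,2R_2,0,0)\big]+\mathcal O(h_k\ell_k^{-2}),\tag{11}$$

$$w_{k+1}-w_k=h_k\eta_kw'(\eta_k)(R_3-R_4)+\mathcal O(h_k\ell_k^{-2}),\tag{12}$$

$$a_{k+1}-a_k=h_k(w_k-a_k)+\mathcal O(h_k\ell_k^{-2}).\tag{13}$$

*Proof.* The identity for $b_k$ is the third coordinate of the first line of (3). Since $z_k$, $\nabla F(x_k)$ and $q_k\in D$ are bounded, (7) gives $z_{k+1}-z_k=\mathcal O(h_k)$. The last term in each line of (7) is thus $\mathcal O(h_k/t_k)$.

Apply Lemma 7(i), with $\varrho=\mathcal O(t_k^{-1/5})$, to obtain

$$\frac{y_{k+1}^{(i)}}{y_k^{(i)}}=1+h_k(R_{i+2}-1)+\mathcal O\big(h_kt_k^{-1/5}\big),\qquad i=1,2.$$

In particular, $\eta$ and $ty^{(1)}\eta/2$ change by factors $1+\mathcal O(h_k)$, while $b_{k+1}=b_k+\mathcal O(h_k)$. Since $|b_k|\le V/16$, Lemma 7(ii) applies at $y_{k+1}$. Its expansions remain valid with $\eta_k$ and $\rho_k$, because $h_k=\mathcal O(1/t_k)$ and $\log(1/\eta_k)=\ell_k/5+\mathcal O(1)$.

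The second line of (7) now gives (13) and

$$\frac{x_{k+1}^{(i)}}{x_k^{(i)}}=1+h_k\big(R_i(1+i\rho_k)-1\big)+\mathcal O(h_k\ell_k^{-2}),\qquad i=1,2.$$

Taking logarithms in (8), we get (11). It follows that $\log(\eta_{k+1}/\eta_k)=h_k(R_3-R_4)+\mathcal O(h_k\ell_k^{-2})$. This gives (12), since $s\mapsto w(e^s)$ has bounded first and second derivatives. ∎

**Proposition 9.** *Let $N$ be large. Suppose $u_N$ is defined and*

$$\|\pi u_N\|_*<\epsilon,\qquad2H_0<H(u_N)<3H_0,\qquad|b_N|<1,\qquad|a_N-w_N|<4/\ell_N.$$

*Then $(\mathrm P_k)$ holds for every $k\ge N$.*

*Proof.* Assume $(\mathrm P_j)$ for $N\le j\le k$. By (10) and (11),

$$\|\pi u_{k+1}\|_*\le(1-h_k/4)\epsilon+\mathcal O(h_k/\ell_k)\le\epsilon.$$

Next, $|\eta_kw'(\eta_k)|\le1/\log(e/\eta_k)\le6/\ell_k$. From (10), (12) and (13), we deduce that

$$|a_{k+1}-w_{k+1}|\le(1-h_k)\frac4{\ell_k}+\frac{2h_k}{\ell_k}\le\frac4{\ell_{k+1}}.$$

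Hence $|a_j|\le2$ for $N\le j\le k+1$, and (6) gives $|b_{k+1}|\le1+4M$.

It remains to control $H$. By (9), (11) and (12),

$$H(u_{j+1})-H(u_j)=-b_j(w_{j+1}-w_j)+\mathcal O(h_j\ell_j^{-2}).$$

Moreover, $w_{j+1}-\frac12(a_j+a_{j+1})=\mathcal O(1/\ell_j)$ and $a_{j+1}-a_j=\mathcal O(h_j/\ell_j)$. Consequently,

$$\big[H(u_{j+1})+b_{j+1}w_{j+1}\big]-\big[H(u_j)+b_jw_j\big]=-\frac{\mu_j}2(a_{j+1}^2-a_j^2)+\mathcal O(h_j\ell_j^{-2}).$$

Sum over $j$, using (6) and $\sum_{j\ge N}h_j\ell_j^{-2}=\mathcal O(1/\ell_N)$. We obtain

$$|H(u_{k+1})-H(u_N)|\le2(1+4M)+2M+\mathcal O(1/\ell_N)<H_0,$$

which completes the induction. ∎

We can now finish the proof of Theorem 2. The hypotheses of Proposition 9 describe a nonempty open set of points $z_N$, which contains points with $u_N$ proportional to $m$.

Each map $z_k\mapsto z_{k+1}$ is the composition of

$$(x,y)\mapsto\big(\alpha_kx+\beta_ky-\nabla F(x),\ \delta_ky-\beta_kx\big)$$

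with the inverse of a strongly monotone operator defined on all of $\mathbb R^6$. Both maps are continuous. The second is onto. So is the first, by Brouwer's theorem, since it is a bounded continuous perturbation of an invertible linear map. Hence a nonempty open set of initial points leads to the hypotheses of Proposition 9.

For these initial points, $(u_k)_{k\ge N}$ and $(b_k)$ are bounded, and

$$a_k=w(\eta_k)+o(1)=\sin(\log\ell_k-\log5)+o(1).$$

This is the announced expansion. As $\ell_k\to\infty$ and $\ell_{k+1}-\ell_k\to0$, the cluster set is $S$. Finally, Lemma 7(i) gives $t_kF(x_k)=U(u_k)(1+o(1))$, which is bounded away from zero. ∎

## 3. Proof of Theorem 3

We construct the orbit first and the functions afterwards, as in the resisting oracle arguments of [14].

Fix a small $M\in(0,1/4]$, and set $\chi=\max\{\mu_0,\nu_0\}/M$. Let $Qx=(-x^{(2)},x^{(1)},x^{(3)})$ and $A=\chi Q$, and write $Z_k=(X_k,Y_k)=t_kz_k$. Given $\bar z=(\bar x,\bar y)$, a step of (3) with $p_k=-\chi Q^*\bar y$ and $q_k=\chi Q\bar x$ reads

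$$Z_{k+1}-Z_k=s_k\bar z+N_k(z_{k+1}-z_k),\qquad N_k(x,y)=\chi^{-1}(\nu_kQ^*y,-\mu_kQx).\tag{14}$$

As $\|N_k\|\le M$, this determines $z_{k+1}$. In this section, all constants in $\mathcal O$ are absolute.

**Lemma 10.** *Suppose (14) holds for $k\ge k_*$ with a fixed $\bar z$, and let $\gamma=\|z_{k_*}-\bar z\|$. For $k_*\le k\le l$,*

$$\|z_k-\bar z\|\le2\gamma\frac{t_{k_*}}{t_k},\qquad\sum_{j=k}^{l-1}\|z_{j+1}-z_j\|\le4\gamma\Big(1-\frac{t_k}{t_l}\Big),$$

$$\|Z_l-Z_k-(t_l-t_k)\bar z\|\le4M\gamma\Big(1-\frac{t_k}{t_l}\Big).$$

*Proof.* Put $e_k=t_k\|z_k-\bar z\|$. From $(t_{k+1}I-N_k)(z_{k+1}-z_k)=s_k(\bar z-z_k)$, we get

$$\|z_{k+1}-z_k\|\le2e_k(1/t_k-1/t_{k+1}).$$

Then (14) gives $e_{k+1}\le e_k\big(1+2M(1/t_k-1/t_{k+1})\big)$, so $e_k\le e^{2M}e_{k_*}\le2e_{k_*}$. The other two bounds follow by summation. ∎

**The orbit.** Let $a_n=\sin\log(n+1)$. For positive numbers $r_n,r_n'$ to be chosen, put

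$$\bar x_n=(r_n,2^{-n}r_n,a_n),\qquad\bar y_n=(r_n',2^{-n}r_n',0),\qquad\bar p_n=-Q^*\bar y_n,\qquad\bar q_n=Q\bar x_n.$$

Observe that

$$\langle\bar p_j,\bar x_n\rangle=r_j'r_n(2^{-n}-2^{-j}),\qquad\langle\bar q_j,\bar y_n\rangle=r_jr_n'(2^{-n}-2^{-j}).\tag{15}$$

Start with $k_0=0$, $r_0=r_0'=1$ and $x_0=y_0=(0,1,0)$. Block $n$ consists of the indices $k_n\le k\le k_{n+1}$, and is generated by (14) with $\bar z=\bar z_n$. We shall arrange that the quantities

$$P_k=\langle\bar p_n,X_k\rangle,\qquad P_k'=\langle\bar q_n,Y_k\rangle$$

take the same values in two consecutive blocks at their common index. We shall also have $r_n,r_n'\le2^{-n}$ and $\gamma_n:=\|z_{k_n}-\bar z_n\|=\mathcal O(1/(n+1))$.

Suppose this has been done up to the beginning of block $n$, and continue that block indefinitely. By Lemma 10, the iterates are $\mathcal O(1)$. Within any block $i\le n$, (14) and (15) give

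$$P_{k+1}'-P_k'=-\frac{\mu_k}{2\chi}\big(\|x_{k+1}\|^2-\|x_k\|^2\big)+\frac{\mu_k}\chi\Big\langle\frac{x_k+x_{k+1}}2-\bar x_i,\ x_{k+1}-x_k\Big\rangle.$$

Over block $i$, the last terms add up to at most $8M\gamma_i^2$ in absolute value. The first terms are controlled by (6). The same argument applies to $P_k$, with $\nu_k,y_k,\bar y_i$ in place of $\mu_k,x_k,\bar x_i$. Also, $Y_{k+1}^{(3)}-Y_k^{(3)}=-\chi^{-1}\mu_k(x_{k+1}^{(3)}-x_k^{(3)})$. Since $\sum_i\gamma_i^2=\mathcal O(1)$, we obtain

$$P_k=1+\mathcal O(M),\qquad P_k'=1+\mathcal O(M),\qquad Y_k^{(3)}=\mathcal O(M).\tag{16}$$

To end the block at an index $l=k_{n+1}$, define

$$r_{n+1}'=\frac{P_l}{X_l^{(2)}-2^{-n-1}X_l^{(1)}},\qquad r_{n+1}=\frac{P_l'-a_{n+1}Y_l^{(3)}}{Y_l^{(2)}-2^{-n-1}Y_l^{(1)}}.$$

This makes $P_l$ and $P'_l$ agree in the two blocks. For small $M$, both numerators lie in $[3/4,5/4]$. As $l\to\infty$, we have $z_l\to\bar z_n$, and the denominators are equivalent to $2^{-n-1}r_nt_l$ and $2^{-n-1}r_n't_l$. We can thus choose $l>k_n$ so that:

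1. $\|z_l-\bar z_n\|\le2^{-n}$, $0<r_{n+1}\le r_n/2$ and $0<r_{n+1}'\le r_n'/2$;
2. $2^{-n-1}r_{n+1}'r_n$ and $2^{-n-1}r_{n+1}r_n'$ are at least $1/(2t_l)$;
3. $\max\{r_{n+1},r_{n+1}'\}\|Z_k\|\le1/8$ for all $k\le k_n$;
4. $0<x_l^{(2)}\le2^{1-n}x_l^{(1)}$ and $0<y_l^{(2)}\le2^{1-n}y_l^{(1)}$.

Condition 1 gives the required bound on $\gamma_{n+1}$, and the induction continues.

**The functions.** We claim that, for $k$ in block $n$ and every $j$,

$$\langle\bar q_j,Y_k\rangle\le\langle\bar q_n,Y_k\rangle,\qquad\langle\bar p_j,X_k\rangle\le\langle\bar p_n,X_k\rangle.\tag{17}$$

We prove the first inequality. The proof of the second is the same, without the third coordinate. Note that

$$\langle\bar q_j,Y_k\rangle=r_j\big(Y_k^{(2)}-2^{-j}Y_k^{(1)}\big)+\mathcal O(M).$$

For $j\ge n+2$, this is at most $1/4+\mathcal O(M)$, by conditions 1 and 3. For $j\le n-2$, it is at most $\mathcal O(M)$, by condition 4 at $k_n$ and Lemma 10. In both cases (17) follows from (16).

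For $j=n+1$, equality holds at $l=k_{n+1}$. Lemma 10, (15) and condition 2 give

$$\langle\bar q_n-\bar q_{n+1},Y_k\rangle=\langle\bar q_{n+1}-\bar q_n,Y_l-Y_k\rangle\ge\Big(\frac12-\mathcal O(M)\Big)\Big(1-\frac{t_k}{t_l}\Big)\ge0.$$

For $j=n-1$, equality holds at $l=k_n$, and likewise

$$\langle\bar q_n-\bar q_{n-1},Y_k\rangle\ge\frac{t_k-t_l}{2t_l}-\mathcal O(M)\Big(1-\frac{t_l}{t_k}\Big)\ge0.$$

Let $C$ and $D$ be the closed convex hulls of $\{\bar p_n\}$ and $\{\bar q_n\}$, and set $f=\chi\sigma_C$ and $g=\chi\sigma_D$. By (17), the sequence we have built solves (3). It is therefore the orbit of the algorithm.

**Conclusion.** Since $0\in C$, $\Sigma\subset D$ and $f=0$ on $\Sigma$, we have $\Sigma\times\{0\}\subset S$. Conversely, let $(x,y)\in S$. Then $Qx\in D$, $-Q^*y\in C$ and $f(x)+g(y)=0$, so $f(x)=g(y)=0$. The point $x$ is a convex combination of points $\bar x_n$ and points of $\Sigma$. If $x\notin\Sigma$, then $x^{(2)}>0$ and $\langle\bar p_n,x\rangle>0$ for large $n$, a contradiction. In the same way, $y=0$.

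Condition 1 shows that every point of $S$ is a cluster point. For $x^*=(0,0,a)\in\Sigma$, (16) gives

$$t_k\Delta_k=\chi\big(P_k+P_k'-aY_k^{(3)}\big)=\chi(2+\mathcal O(M)),\qquad E_0=\chi(2+\mathcal O(M)).$$

Taking $M$ small and recalling (4) completes the proof. ∎

**Remark 11.** Averaging does not remove the obstruction. Prescribe any rule $\hat z_k=\Pi_k(z_0,\dots,z_k)$ that preserves the limits of convergent sequences. When choosing $l=k_{n+1}$, we may also require $\|\hat z_l-\bar z_n\|\le2^{-n}$. Then $(\hat z_k)$ clusters at every point of $S$ as well.

## 4. Proofs of Theorems 4 and 5

Set $\Psi(z)=\Phi(x)+\Gamma(y)$, $Kz=(A^*y,-Ax)$, $r_k=(p_k,q_k)$ and $d_k=z_{k+1}-z_k$. Write $\|z\|_k^2=\alpha_k\|x\|^2+\delta_k\|y\|^2$. For $\zeta\in\operatorname{dom}\Psi$ and $k\ge1$, define

$$\Delta_k(\zeta)=\Psi(z_k)-\Psi(\zeta)+\langle K\zeta,z_k\rangle,\qquad\mathcal D_k(\zeta)=\Psi(\zeta)+\Psi^*(r_k)-\langle r_k,\zeta\rangle\ge0.$$

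For $\zeta\in S$, the first quantity is the gap. The next lemma is the energy estimate of [8, Lemma 9], with the Fenchel–Young terms retained.

**Lemma 12.** *Under Assumption 1(a), we have $(1+\beta_k)\mathcal D_k(z_{k+1})\le(1-\theta)(\beta_k+\frac12)\|d_k\|_k^2$, and*

$$\begin{aligned}&(1+\beta_k)\Delta_{k+1}(\zeta)+\tfrac12\|z_{k+1}-\zeta\|_k^2+\theta\big(\beta_k+\tfrac12\big)\|d_k\|_k^2+\beta_k\mathcal D_k(z_k)+\mathcal D_k(\zeta)\\&\qquad\le\beta_k\Delta_k(\zeta)+\tfrac12\|z_k-\zeta\|_k^2.\end{aligned}$$

*Proof.* Convexity and the descent lemma give

$$\mathcal D_k(z_{k+1})\le\tfrac{L_F}2\|x_{k+1}-x_k\|^2+\tfrac{L_G}2\|y_{k+1}-y_k\|^2,$$

whence the first claim. Put $\hat z=z_{k+1}+\beta_kd_k$. By (2), $\langle r_k+K\hat z,\cdot\rangle=-\langle d_k,\cdot\rangle_k$. Since $K$ is skew,

$$(1+\beta_k)\Delta_{k+1}(\zeta)-\beta_k\Delta_k(\zeta)=-\langle d_k,\hat z-\zeta\rangle_k+(1+\beta_k)\mathcal D_k(z_{k+1})-\beta_k\mathcal D_k(z_k)-\mathcal D_k(\zeta).$$

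It suffices to expand the inner product and use the first claim. ∎

Assume now (a) with $\theta>0$, (c), and (5) with $\lambda\in(0,1]$. Put $T_k=\prod_{i<k}(1+\lambda/\beta_i)$ and $\varsigma_k=T_k/\beta_k$. Then $\varsigma_k\alpha_k$ and $\varsigma_k\delta_k$ are constant. After rescaling $x$ and $y$, we may assume that both equal $1$.

**Proposition 13.** *The iterates are bounded, and their weak cluster points lie in $S$. For $\zeta\in S$, the energy $\mathcal E_k(\zeta)=T_k\Delta_k(\zeta)+\frac12\|z_k-\zeta\|^2$ converges, and*

$$\sum_k\Big[(1-\lambda)\varsigma_k\Delta_{k+1}(\zeta)+(1+\beta_k)\|d_k\|^2+T_k\mathcal D_k(z_k)+T_{k+1}\mathcal D_k(z_{k+1})+\varsigma_k\mathcal D_k(\zeta)\Big]<\infty.\tag{18}$$

*Proof.* Multiply the inequalities of Lemma 12 by $\varsigma_k$, and use $T_{k+1}=T_k+\lambda\varsigma_k$. For $\zeta\in S$, summation gives the convergence of the energy, boundedness and (18).

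For any $\zeta\in\operatorname{dom}\Psi$, we have $\mathcal E_{k+1}(\zeta)\le\mathcal E_k(\zeta)$ if $\Delta_{k+1}(\zeta)\ge0$, and $\mathcal E_{k+1}(\zeta)\le\frac12\|z_{k+1}-\zeta\|^2$ otherwise. Thus $\mathcal E_k(\zeta)$ is bounded above and $\limsup_k\Delta_k(\zeta)\le0$. By weak lower semicontinuity, every weak cluster point $\bar z$ satisfies $-K\bar z\in\partial\Psi(\bar z)$. ∎

### 4.1 Proof of Theorem 5

Fix $\zeta\in S$. Given $k$, let $l$ be the first index with $T_l\ge2T_k$. Then

$$\lambda\sum_{j=k}^{l-1}\varsigma_j\ge\frac{T_l}2,\qquad\sum_{j=k}^{l-1}\frac1{1+\beta_j}\le1+\frac1\lambda.$$

By the first inequality, some $i\in(k,l]$ satisfies $T_i\Delta_i\le2\lambda\sum_{j\ge k}\varsigma_j\Delta_{j+1}$. By the second, $\|z_i-z_k\|^2\le(1+1/\lambda)\sum_{j\ge k}(1+\beta_j)\|d_j\|^2$. Both bounds vanish as $k\to\infty$, by (18).

Since the energy converges, $T_k\Delta_k\to0$. Hence $\|z_k-\zeta\|$ converges for every $\zeta\in S$, and Opial's lemma applies. ∎

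### 4.2 Proof of Theorem 4

Here $T_k=t_k$ and $\varsigma_k=s_k$. By symmetry, it suffices to prove that $(x_k)$ converges.

Translating the variables and adding affine terms, we may assume that $0\in S=X^*\times Y^*$, $\Phi,\Gamma\ge0$ and $\Phi(0)=\Gamma(0)=0$. Then $\Psi$ vanishes on $S$, and $AX^*\perp Y^*$. Let $V$ be the span of $X^*$, and $P_V$ the orthogonal projection onto it.

**Step 1: interpolation.** For $t\ge t_1$, let $Z(t)=(X(t),Y(t))$ and $\tilde z(t)$ be the piecewise affine interpolants of $t_kz_k$ and $z_k$ at the nodes $t_k$. Put $z(t)=Z(t)/t$, and $r(t)=(p(t),q(t))=r_k$ on $(t_k,t_{k+1})$. On this interval, $z(t)$ and $\tilde z(t)$ lie in the segment $[z_k,z_{k+1}]$. Equation (3) becomes

$$\dot{\tilde z}+K\dot Z+r=0.\tag{19}$$

Call a function $n$ *negligible* if $\int_{t_1}^T|n|=o(T)$. We write $\simeq$ for equality up to a negligible function. Functions tending to zero are negligible, and so is $t\phi(t)$ when $\phi$ is integrable.

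On $(t_k,t_{k+1})$, both $t\dot z=\dot Z-z$ and $t\dot{\tilde z}$ are bounded in norm by $\omega:=(1+\beta_k)\|d_k\|$. Since $(T-t_k)/T\le1/(1+\beta_k)$ for $T\le t_{k+1}$, we have

$$\frac1T\int_{t_1}^T\omega^2\le\sum_k\min\Big\{\frac{t_{k+1}}T,1\Big\}(1+\beta_k)\|d_k\|^2\longrightarrow0.$$

Thus $t\dot z$ and $t\dot{\tilde z}$ are negligible. In particular, $z$ is *slowly varying*: for each fixed $R$, its oscillation on $[T,RT]$ tends to zero.

By (18), the functions $\Phi^*(p)\ge0$, $\Gamma^*(q)\ge0$, $P_Vp$ and $\langle q,y^*\rangle$, for $y^*\in Y^*$, are integrable. By convexity and (18), $t\mathcal D_k(z(t))\to0$ uniformly on $[t_k,t_{k+1}]$. As $t\Psi(z(t))-t\mathcal D_k(z(t))$ is affine on this interval, it follows that

$$t\Psi(z(t))+\tfrac12\|z(t)\|^2\ \text{ converges.}\tag{20}$$

The Fenchel–Young inequality and (19) now give a negligible $n\ge0$ such that, for $R\ge1$ and $t'\le Rt$,

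$$\begin{aligned}-\langle A^*\dot Y(t),X(t')\rangle&\le t'\Phi(x(t'))+Rn(t),&\qquad-\langle A^*\dot Y,X\rangle&\simeq t\Phi(x),\\ \langle A\dot X(t),Y(t')\rangle&\le t'\Gamma(y(t'))+Rn(t),&\qquad\langle A\dot X,Y\rangle&\simeq t\Gamma(y).\end{aligned}\tag{21}$$

**Step 2: reduction to one case.** By (19), $P_V(\tilde x+A^*Y)$ has a limit $c\in V$. Since $\operatorname{dist}(x(t),X^*)\to0$, we obtain $P_VA^*Y=c-x+o(1)$. Define the bounded functions

$$U=t\Phi(x),\qquad W=t\Gamma(y)-\langle c-x,x\rangle,$$

and let $\hat x$ be the projection of $c$ onto $X^*$. Since $A\hat x\in\partial\Gamma(0)$,

$$W\ge\langle\hat x-x,c-x\rangle-o(1)\ge\|x-\hat x\|^2-o(1).\tag{22}$$

If $W$ is negligible, then (22) and slow variation give $x\to\hat x$.

If $AV=\{0\}$, then $x\to c$. If $AV=\operatorname{ran}A$, choose a linear projection $\Pi$ onto $V$ with $A\Pi=A$. Then

$$\langle A\dot X,Y\rangle=\langle\Pi\dot X,P_VA^*Y\rangle\simeq\langle x,c-x\rangle,$$

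so $W$ is negligible.

In the remaining case, $A$ is an invertible map between planes and $\dim V=1$. Take an orthonormal basis $v,v'$ of $\mathcal X$ with $v\in V$, identify $V$ with $\mathbb R$, and set

$$a=\langle x,v\rangle,\qquad b=\langle A^*Y,v\rangle,\qquad\xi=\langle X,v'\rangle,\qquad\eta=\langle A^*Y,v'\rangle.$$

Then $\xi/t\to0$, $b=c-a+o(1)$, $t\dot b\simeq0$ and $\langle\dot X,v\rangle\simeq a$. After enlarging $n$, (21) gives

$$-\dot\eta(t)\xi(t')\le U(t')+Rn(t),\qquad-\dot\eta\xi\simeq U,\tag{23}$$

$$\dot\xi(t)\eta(t')\le W(t')+\big(a(t')-a(t)\big)\big(c-a(t')\big)+Rn(t)+o(1),\qquad\dot\xi\eta\simeq W.\tag{24}$$

Here $o(1)$ refers to $t'\to\infty$. In particular, $\frac{d}{dt}(\xi\eta)\simeq W-U$, so $\xi\eta=\mathcal O(t)$.

If $Y^*$ contains some $y^*\ne0$, then $A^*y^*$ is a nonzero multiple of $v'$. Pairing (19) with $(0,y^*)$ shows that $t\dot\xi$ is negligible. Since $\eta=\mathcal O(t)$, so is $W$. We may therefore assume that $Y^*=\{0\}$. Then $y\to0$, and (20) provides a constant $\bar E$ with

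$$U+W=\bar E+\tfrac12(c-a)^2+o(1).\tag{25}$$

**Step 3: behavior away from $\hat x$.** Suppose that $a$ does not converge. Choose $\liminf a<a_-<a_+<\limsup a$ with $\hat x\notin[a_-,a_+]$, and let $\mathcal T=\{t:a(t)\in[a_-,a_+]\}$.

**Lemma 14.** *There is $c_0>0$ such that $\xi\eta\ge c_0t$ on $[t_*,2t_*]$ for all large $t_*\in\mathcal T$. As $t_*\to\infty$ in $\mathcal T$, we have $\int_{t_*}^{2t_*}U=o(t_*)$, and $\eta/\eta(t_*)\to1$ uniformly on $[t_*,2t_*]$.*

*Proof.* Fix a large $R$, and put $T=t_*/\sqrt R$ and $I=[T,RT]$. By (22)–(24) and slow variation, there are constants $C\ge\kappa>0$, independent of $R$, and a negligible $n$, with the following properties for large $t_*$. On $I$,

$$W\ge2\kappa,\qquad|\xi\eta|\le Ct,\qquad|\dot\xi\eta-W|\le n,\qquad|\dot\eta\xi+U|\le n,$$

and for $t,t'\in I$,

$$\dot\xi(t)\eta(t')\le C+n(t),\qquad-\dot\eta(t)\xi(t')\le C+n(t).\tag{26}$$

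All these relations are invariant under $(\xi,\eta)\mapsto(-\xi,-\eta)$.

Call $t\in I$ *good* if it is not a node and $n(t)<\kappa$. The other times have measure $o(T)$. At a good time, $\dot\xi\eta>\kappa$. If also $\eta(t)>0$, then (26) gives $\eta(t)>2\gamma M$, where $M=\max_I\eta$ and $\gamma=\kappa/(4C)$.

A *positive excursion* is a component of $\{t\in I:\eta(t)>\gamma M\}$ containing a good time. Negative excursions are defined symmetrically, so every good time lies in an excursion. On a positive excursion $J$, we have $\dot\xi\ge(2\kappa-n)/\eta$. Hence, for $\tau<\tau'$ in $\bar J$,

$$M\big(\xi(\tau')-\xi(\tau)\big)\ge2\kappa(\tau'-\tau)-\gamma^{-1}\int_Jn.\tag{27}$$

If $RT\notin J$, then $\eta$ descends from $2\gamma M$ to $\gamma M$ on a subinterval of $\bar J$ without good times. There, $C+n\le C'n$ almost everywhere, with $C'=1+C/\kappa$. If $T\notin J$, there is a similar ascent. Integrating the second inequality of (26), we get

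$$\gamma M\max_I\xi\le C'\int_Jn\quad\text{if }RT\notin J,\qquad\quad-\gamma M\min_I\xi\le C'\int_Jn\quad\text{if }T\notin J.\tag{28}$$

By (27) and (28), an excursion containing neither endpoint of $I$ has length $\mathcal O(\int_Jn)$. The excursions containing $T$ or $RT$ therefore cover $I$ up to measure $o(T)$.

Let $R_0=3+C/(\gamma\kappa)$. Suppose a positive excursion contains $[\tau,\tau']$ with $\tau'\ge R_0\tau$. Since $M\xi(\tau)\ge-C\tau/\gamma$, (27) gives, for large $T$,

$$M\xi(\tau')\ge\kappa\tau'.\tag{29}$$

Consequently, an excursion containing $[T,R_0T]$ must contain $RT$, since otherwise (28) and (29) would conflict. If there is no such excursion, the one containing $RT$ contains $[2R_0T,RT]$. In either case, after a change of signs if necessary,

$$\gamma M<\eta\le M\quad\text{and}\quad M\xi\ge\kappa t\qquad\text{on }[2R_0^2T,RT].$$

For large $R$, this interval contains $[t_*,2t_*]$. The first assertion follows, with $c_0=\gamma\kappa$.

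On $[t_*,2t_*]$ we have $0<\xi\le2Ct_*/(\gamma M)$, whereas $\max_I\xi\ge\kappa\sqrt R\,t_*/M$. By (26),

$$U\le-\dot\eta\xi+n\le(C+n)\frac{2C}{\gamma\kappa\sqrt R}+n.$$

Since $R$ is arbitrary, $\int_{t_*}^{2t_*}U=o(t_*)$. The last assertion follows from $|\dot\eta/\eta|\le(U+n)/(c_0t)$. ∎

**Step 4: the contradiction.** Since $d_k\to0$, there are pairs of indices $i<j$, tending to infinity, with

$$[t_i,t_j]\subset\mathcal T,\qquad a(t_i)\to a_-,\qquad a(t_j)\to a_+.$$

Slow variation forces $t_j/t_i\to\infty$. By Lemma 14, we can pick $\tau\in[t_i,2t_i]$ and $\tau'\in[t_j,2t_j]$ at which $U$ and the negligible terms in (24) tend to zero.

By (22) and (25), $W(\tau')\to W_+:=\bar E+\frac12(c-a_+)^2>0$. Apply (24) with $t=\tau'$, $t'=\tau$ and $R=1$. This gives

$$\begin{aligned}\big(W_++o(1)\big)\frac{\eta(\tau)}{\eta(\tau')}&\le\bar E+\tfrac12(c-a_-)^2+(a_--a_+)(c-a_-)+o(1)\\&=W_+-\tfrac12(a_+-a_-)^2+o(1).\end{aligned}$$

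Using Lemma 14 again, we conclude that

$$\limsup\ \eta(t_i)/\eta(t_j)<1.\tag{30}$$

On the other hand, $\xi\eta\ge c_0t$ on $[t_i,t_j]$ and $\xi/t\to0$. Thus $|\eta|\to\infty$ uniformly on these intervals. The numbers $\hat\eta_k=\eta(t_k)+\langle x_k,v'\rangle$ therefore satisfy $\hat\eta_k/\eta(t_k)\to1$ uniformly for $i\le k\le j$.

By (3), $\hat\eta_{k+1}-\hat\eta_k=-s_k\langle p_k,v'\rangle$. Also, $\langle p_k,x_{k+1}\rangle\ge-\mathcal D_k(z_{k+1})$, because $\Phi,\Phi^*\ge0$. Decomposing $x_{k+1}$ along $v$ and $v'$, we obtain, for $i\le k<j$,

$$1-\frac{\hat\eta_k}{\hat\eta_{k+1}}\le\frac{2s_k}{c_0}\Big(\mathcal D_k(z_{k+1})+\big|a(t_{k+1})\langle p_k,v\rangle\big|\Big).$$

The right-hand side is summable over all $k$, by (18). Hence $\liminf\eta(t_i)/\eta(t_j)\ge1$, contradicting (30). So $a$ converges, and so does $(x_k)$. The limit of $(z_k)$ belongs to $S$ by Proposition 13. ∎

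## References

[1] V. Apidopoulos, C. Molinari, J. Peypouquet and S. Villa. Preconditioned primal-dual dynamics in convex optimization: non-ergodic convergence rates. arXiv:2506.00501.

[2] H. Attouch and J. Peypouquet. The rate of convergence of Nesterov's accelerated forward-backward method is actually faster than $1/k^2$. *SIAM J. Optim.* 26, 2016.

[3] J. Bolte, C. W. Combettes and É. Pauwels. The iterates of the Frank–Wolfe algorithm may not converge. arXiv:2202.08711.

[4] R. I. Boţ, J. Fadili and D.-K. Nguyen. The iterates of Nesterov's accelerated algorithm converge in the critical regimes. Preprint, 2025.

[5] A. Chambolle and C. Dossal. On the convergence of the iterates of the "fast iterative shrinkage/thresholding algorithm". *J. Optim. Theory Appl.* 166, 2015.

[6] A. Chambolle and T. Pock. A first-order primal-dual algorithm for convex problems with applications to imaging. *J. Math. Imaging Vision* 40, 2011.

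[7] L. Condat. A primal-dual splitting method for convex optimization involving Lipschitzian, proximable and linear composite terms. *J. Optim. Theory Appl.* 158, 2013.

[8] H. Guo, J. J. Maulén and J. Peypouquet. Preconditioned primal-dual algorithms for saddle point problems: non-ergodic convergence rates. arXiv:2607.08633.

[9] X. He and Y.-P. Fang. Fast primal-dual methods for convex-concave bilinear saddle point problems: continuous-time dynamics and discrete algorithms. arXiv:2606.18724.

[10] U. Jang and E. K. Ryu. Point convergence of Nesterov's accelerated gradient method: an AI-assisted proof. arXiv:2510.23513.

[11] H. Luo. A primal-dual flow for affine constrained convex optimization. arXiv:2103.06636.

[12] J. Moon. Zero-sum fictitious play cannot converge to a point. arXiv:2604.07544.

[13] P. Morteza. Nonconvergent Nesterov trajectories for smooth convex objectives. arXiv:2612.36924.

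[14] A. Nemirovski and D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[15] B. C. Vũ. A splitting algorithm for dual monotone inclusions involving cocoercive operators. *Adv. Comput. Math.* 38, 2013.

## A. Appendix

### A.1 Proof of Lemma 7

(i) Let $\xi'\in(0,\xi]$ solve $x^{(1)}\xi'+\xi'^3/3+\xi'^5/4=x^{(2)}$. Then $\xi/\xi'=1+\mathcal O(\varrho)$. The first two coordinates of $x-p(\xi')$ form a positive multiple of $(1,\xi')$, and $s\mapsto-s^4/4+\xi's^3/3$ is maximal on $[0,1]$ at $s=\xi'$. Hence $p(\xi')$ is the projection of $x$ onto $C$. Finally,

$$F(x)=x^{(1)}\big(\xi\xi'^3/3-\xi'^4/4\big)+\mathcal O(\xi^6),$$

and $\xi^6=\varrho\,x^{(1)}\xi^4$.

(ii) The set $\partial g(y)$ is the convex hull of the maximizers of $\langle\cdot,y\rangle$ over $q((0,1])\cup\Sigma$. It suffices to prove the expansions for these maximizers. We have

$$\langle q(\eta s),y\rangle=\hat g\big(1-(1-s)^2\big)+y^{(3)}w(\eta s).$$

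The value at $s=1$ is at least $7\hat g/8$, whereas points of $\Sigma$ give at most $\hat g/8$. So every maximizer has the form $q(\eta s)$ with $|s-1|\le1/2$.

Put $\omega(\eta)=\eta w'(\eta)$. For small $\eta$ the maximizer is interior, and stationarity reads

$$s-1=\frac{y^{(3)}\omega(\eta s)}{2\hat gs}.$$

Direct differentiation gives $|\omega(\eta)|\le1/\log(e/\eta)$ and $|\eta\omega'(\eta)|\le2/\log^2(e/\eta)$. It follows first that $s-1=\mathcal O(1/\ell)$, and then that $s=1+\rho+\mathcal O(\ell^{-2})$ and $w(\eta s)=w(\eta)+\mathcal O(\ell^{-2})$. These are the required expansions. ∎
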